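# Batch Stationary Distribution Estimation under Ratio Realizability: Positivity and the Squared Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to recover the stationary distribution of a Markov chain from independent short trajectories that start from an unknown probe distribution. Wen, Dai, Li and Schuurmans proposed to learn the ratio of the two distributions within a function class. Suppose that the true ratio lies in a known class of $M\ge2$ functions bounded by $C\ge2$, that the chain mixes in $H$ steps, and that each trajectory has $k\le H/4$ steps. If the ratio is positive almost everywhere, we show that the minimax number of trajectories for a small $L^1$ error $\varepsilon$ is
$$\Theta\!\left(\frac{C H^2\log M}{k^2\varepsilon^2}\right).$$
The upper bound needs no completeness condition, no critic class and no quantitative lower bound on the ratio. The square cannot be removed, although linear dependence on the time scale suffices for reversible and for discounted chains. If the ratio may vanish, no sample size is sufficient in the worst case, even with two candidates and trajectories of length $H-1$.

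## 1 Introduction

Many stochastic systems can only be watched for periods much shorter than the time they take to settle. A queue, for instance, may be inspected for a few minutes on many different days, while the quantity of interest is its long-run length. Wen et al. (2020) formalized this as *batch stationary distribution estimation*. A chain with kernel $T$ and stationary distribution $\mu$ is observed through transitions that start from an unknown probe distribution $p$. Their variational power method (VPM) fits the ratio $\tau=d\mu/dp$ within a function class and uses it to reweight the data.

Their analysis assumes that $\mu$ is unique and that $\tau$ is bounded. It concerns the residual of a noisy power iteration, and the effects of sample size and function class are discussed only informally. We ask what *any* estimator can guarantee when the class is known to contain the true ratio. To include the length of the observation window, we let the data be $n$ independent segments
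$$x_0\sim p,\qquad x_{j+1}\sim T(x_j,\cdot),\qquad j=0,\dots,k-1 .$$
The original setting is $k=1$.

Two lines of work suggest an answer. In discounted problems, realizability of the ratio can replace completeness assumptions (van der Laan and Kallus, 2026). In tabular average-reward problems, the optimal sample size is linear in the mixing time (Wang et al., 2024). One might therefore expect realizability and mixing to suffice here, at a cost linear in the mixing time. Both parts of this expectation are wrong.

We make three contributions. First, we give an estimator for ratios that are positive almost everywhere. Its guarantee does not depend on how small the ratio becomes, and it depends on the chain only through a Poincaré constant. Second, we construct a queue with a hidden phase that shows this estimator to be optimal, up to a universal constant, when $k$ is at most a quarter of the mixing time. The optimal sample size is *quadratic* in the mixing time. Finally, we show that without positivity there is no uniform guarantee at all until the window reaches the mixing time.

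## 2 Estimating a Realizable Ratio

The state space $\mathcal X$ is an arbitrary measurable space, and $\mu(f)$ denotes $\int f\,d\mu$. We use three assumptions.

**Assumption 1 (mixing).** For an integer $H\ge1$, $\ \sup_{x,y}\|T^H(x,\cdot)-T^H(y,\cdot)\|_{\rm TV}\le 1/2$.

**Assumption 2 (realizability).** The ratio $\tau=d\mu/dp$ exists and belongs to a known class $\mathcal F$ of at most $M$ functions $\mathcal X\to[0,C]$, where $M,C\ge2$.

These imply the two assumptions of Wen et al. The other members of $\mathcal F$ need not be normalized.

**Assumption 3 (positivity).** $\tau>0$ holds $p$-almost everywhere.

Positivity is automatic for an irreducible chain on a countable space. When it holds, we replace every zero of every candidate by $C$. This changes $\tau$ only on a null set, so in this section all candidates are strictly positive.

The estimator uses only the endpoints $(x,x')=(x_0,x_k)$ of each segment. We write $\mathbb E$ for expectation over such a pair. Stationarity says that
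$$\mathbb E\big[\tau(x)\,(g(x')-g(x))\big]=0\qquad\text{for every bounded } g. \tag{1}$$

### 2.1 Comparing Two Candidates

Given candidates $\sigma,\omega$ and a scale $c>0$, define
$$r=\frac{c\,\omega}{\sigma+c\,\omega},\qquad \Delta r=r(x')-r(x),\qquad t=\sigma(x)\Big[r(x')^2-r(x)^2-\tfrac12(\Delta r)^2\Big]. \tag{2}$$
The sign of $\mathbb Et$ indicates which candidate is stationary.

**Lemma 1.** *If $\sigma$ is a constant multiple of $\tau$, then $\mathbb Et=-\frac12\mathbb E[\sigma(x)(\Delta r)^2]$. If $\omega$ is a constant multiple of $\tau$, then $\mathbb Et=\mathbb E[(\frac12\sigma+c\,\omega)(x)(\Delta r)^2]$. In both cases $|t|\le2C$ and $\mathbb Et^2\le8C\,|\mathbb Et|$.*

### 2.2 Choosing the Scale

If $\sigma/\omega$ is enormous on the region that $\sigma$ favors, then for $c=1$ the function $r$ is almost zero there and carries little signal. We therefore let $c$ be a median of $\sigma/\omega$ under the weights $\sigma$. This scale may be arbitrarily large. The range and variance bounds of Lemma 1 do not involve it, which is why no lower bound on $\tau$ is needed.

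### 2.3 Selecting Among the Survivors

The comparisons control variances under $\mu$. Such variances can miss mass that a false candidate places where $\mu$ is tiny. We therefore also measure the *spread* of the comparison under the candidate's own weights:
$$v(\sigma,\omega)=\mathbb E\big[\sigma(x)\,(2r(x)-1)^2\big]. \tag{3}$$
We will show that the true ratio has small spread against every candidate that passes the comparisons. Conversely, a passing candidate with small spread against the true ratio is close to it. Algorithm 1 combines these facts.

> **Algorithm 1 (Median-scaled tournament)**
>
> **Input:** the segments, $\mathcal F$, $C$, and a confidence level $\delta$.
>
> 1. Form two disjoint samples of $\lfloor n/2\rfloor$ segments. Set $\beta=C\log(16M/\delta)/\lfloor n/2\rfloor$.
> 2. For each ordered pair $(\sigma,\omega)$, let $c$ be a weighted median of the values $\sigma(x)/\omega(x)$ in the first sample, with weights $\sigma(x)$.
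> 3. On the second sample, compute the empirical versions $\hat t(\sigma,\omega)$ of $\mathbb Et$, $\ \hat v(\sigma,\omega)$ of (3), and $\hat m_\sigma$ of $m_\sigma=\mathbb E\sigma(x)$.
> 4. Discard $\sigma$ if $\hat m_\sigma\notin[1/4,4]$. For every pair, discard $\sigma$ if $\hat t(\sigma,\omega)>11\beta$, and discard $\omega$ if $\hat t(\sigma,\omega)<-11\beta$. Let $\mathcal S$ be the set of survivors.
> 5. Choose $\hat\sigma\in\arg\min_{\sigma\in\mathcal S}\max_{\omega\in\mathcal S}\hat v(\sigma,\omega)$ and return $\hat\tau=\hat\sigma/\hat m_{\hat\sigma}$. If $\mathcal S$ is empty, return $\hat\tau\equiv1$.

We write $\hat\mu(f)$ for the average of $\hat\tau(x)f(x)$ over the second sample. The algorithm uses neither $p$ nor $H$.

## 3 Sample Complexity Analysis

### 3.1 Upper Bound

Call $\kappa\ge1$ a *Poincaré constant* if the stationary chain $(X_j)$ satisfies
$$\operatorname{Var}_\mu(g)\le\kappa\,\mathrm E\big(g(X_k)-g(X_0)\big)^2\qquad\text{for every bounded }g. \tag{4}$$

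**Theorem 2 (upper bound).** *There is a universal constant $K\ge2$ with the following property. Suppose that Assumptions 2 and 3 and inequality (4) hold. Let $\varepsilon,\delta\in(0,1)$, and fix $f:\mathcal X\to[0,1]$. If*
$$n\ge K\,\frac{\kappa\,C\log(M/\delta)}{\varepsilon^2},$$
*then with probability at least $1-\delta$ Algorithm 1 satisfies $\|\hat\tau-\tau\|_{L^1(p)}\le\varepsilon$ and $|\hat\mu(f)-\mu(f)|\le\varepsilon$. The same holds if $\mathcal F$ contains $z\tau$ for some $z\in[1/2,2]$ in place of $\tau$.*

**Lemma 3.** *Under Assumption 1, one may take $\kappa=5\lceil H/k\rceil^2$. If $T$ is also reversible, one may take $\kappa=5\lceil H/k\rceil$. If $k=1$ and $T$ restarts from a fixed distribution with probability $1-\gamma$, as in discounted policy evaluation, one may take $\kappa=3/(1-\gamma)$.*

Theorem 2 does not itself require Assumption 1. For example, it applies to the Ornstein–Uhlenbeck process considered by Wen et al. With strength $\theta$ and time step $s$, one may take $\kappa=(1-e^{-\theta ks})^{-1}$. Under a wider Gaussian probe, the ratio of that process is bounded and positive but has infimum zero.

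The guarantee tolerates multiplicative approximation error.

**Corollary 4.** *In Theorem 2, replace $\tau\in\mathcal F$ by the condition that some $\tau_\circ\in\mathcal F$ has $|\log(\tau_\circ/\tau)|\le\eta:=\varepsilon/\sqrt{2K\kappa C}$. If $n\ge4K\kappa C\log(M/\delta)/\varepsilon^2$, the conclusion holds for Algorithm 1 run at confidence level $\delta^2e^{-n\eta^2}$.*

For an infinite class, $M$ can therefore be replaced by a sup-norm covering number of the log-ratios. With the softplus output used by VPM, it suffices to cover the pre-activations, because $\log\circ\operatorname{softplus}$ is 1-Lipschitz. The results so far are proved in Appendix A.

### 3.2 The Square Is Necessary

**Theorem 5 (lower bound).** *There is a universal $c_0>0$ with the following property. Let $M,C\ge2$, $H\ge4k$ and $0<\varepsilon\le10^{-3}$. There are a space $\mathcal X$, a probe $p$, and a class $\mathcal F$ of at most $M$ functions with values in $[1/9,C]$ such that, whenever*
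$$n\le c_0\,\frac{CH^2\log M}{k^2\varepsilon^2},$$
*every estimator has $\|\hat\tau-\tau\|_{L^1(p)}>\varepsilon$ with probability greater than $1/3$ on some chain satisfying Assumptions 1–3. The estimator may know $p$ and use whole segments. For $M=2$, the same bound holds for estimating $\mu(B)$ for one known set $B$.*

In this range of parameters, Theorems 2 and 5 and Lemma 3 give the minimax sample size under Assumptions 1–3 at confidence $2/3$:
$$n^\star\asymp\frac{CH^2\log M}{k^2\varepsilon^2}. \tag{5}$$
The total observation time $kn^\star$ is thus inversely proportional to the window length. Reversible chains with the same mixing time need fewer segments by a factor of order at least $H/k$.

The hard chain is a queue that rises steadily to a random peak and then drains. A complete excursion would reveal its peak. A short window shows one step up or down, and the phase of the queue cannot be read from its state. The distribution of the peak then affects the data only through an imbalance of order $k/H$ between rising and falling steps.

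### 3.3 Positivity Is Necessary

**Theorem 6 (vanishing ratios).** *For parts (a) and (b), let $k<H$, let $p$ be uniform on $\mathcal X=\{0,1\}\times[0,1)$, and let $\mathcal F=\{2\cdot\mathbf 1_{B_0},\,2\cdot\mathbf 1_{B_1}\}$, where $B_s=\{s\}\times[0,1)$.*

*(a) For every $n$ and every estimator, there is a chain satisfying Assumptions 1 and 2 on which $\|\hat\tau-\tau\|_{L^1(p)}\ge1$ with probability greater than $1/3$. The same holds for estimating $\mu(B_1)$, with error at least $1/2$.*

*(b) For every $\eta>0$, part (a) holds, with both errors reduced by $\eta$, over chains that satisfy Assumptions 1 and 3 and whose ratio is within $\eta$ of $\mathcal F$ in sup norm.*

*(c) If $k\ge H$, then on any space and for any class, $O(C\log(M/\delta)/\varepsilon^2)$ segments give $L^1(p)$ error at most $\varepsilon$ with probability $1-\delta$ under Assumptions 1 and 2 alone, for all $\varepsilon,\delta\in(0,1)$.*

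Part (a) applies already with $k=1$ and $H=M=C=2$. Hence the assumptions of Wen et al. cannot yield a uniform finite-sample guarantee, even when realizability and two-step mixing are added. This does not rule out consistency for each fixed chain. Part (b) shows that the multiplicative error in Corollary 4 cannot be replaced by an additive one. Part (c) shows that the threshold $k=H$ is exact. Theorems 5 and 6 are proved in Appendix B.

## 4 Related Work

Stationary ratios were used for off-policy evaluation by Hallak and Mannor (2017) and Liu et al. (2018). Nachum et al. (2019), Zhang et al. (2020) and Wen et al. (2020) treat the behavior-agnostic case. Minimax methods enforce (1) over a class of critics, and their finite-sample guarantees typically require that class to be rich enough (Uehara et al., 2020, 2021). The idea of deriving critics from the ratio class goes back at least to Uehara et al. (2020).

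The closest result is that of van der Laan and Kallus (2026). They show that a KL-projected iteration estimates a discounted occupancy ratio without completeness, and they treat an undiscounted analogue in an appendix. Their main guarantees rest on a one-step contraction of relative entropy, which a bound on the mixing time does not provide. They also use a convex class of uniformly bounded log-ratios, with constants that depend on the bound. Theorem 2 needs neither condition, although their method is much cheaper to compute.

For tabular average-reward control, the optimal sample size with a generative model is linear in the mixing time (Wang et al., 2024). In the offline tabular setting, Ozdaglar et al. (2024) obtain a quadratic upper bound. Zurek et al. (2025) obtain a leading term linear in the bias span, which is at most of the order of the mixing time. Theorem 5 shows that no such improvement is possible for estimation under ratio realizability. Zurek et al. also show that their guarantee requires data from transient states. In Theorem 6, by contrast, it is data from transient states that misleads the estimator.

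Our constructions borrow two ideas. Hiding latent labels in a large observation space is a standard device in lower bounds for value-function approximation (Foster et al., 2022; Jia et al., 2024). Jia et al. also slow the dynamics to limit the value of trajectories. A hidden direction of motion is the mechanism of lifted Markov chains, which can reduce a mixing time to about its square root (Chen et al., 1999; Diaconis et al., 2000). Lemma 3 is a version of the familiar limit on that speed-up, and we claim no novelty for it. On the algorithmic side, estimation by pairwise tests follows Le Cam (1973) and Birgé (2006), and Lemma 1 uses the variational form of an $f$-divergence, as in Nguyen et al. (2010).

## 5 Conclusion

For windows of at most a quarter of the mixing time, a positive realizable ratio can be estimated at the rate (5) and no faster. Without positivity there is no uniform rate for any window shorter than the mixing time. Two questions remain open. Algorithm 1 enumerates pairs of candidates, and we do not know whether a regression-based iteration can match its guarantee. We have also shown the factor $\log M$ to be necessary only for estimating the ratio, and not for a single expectation.

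# Appendix

## A Upper Bounds

### A.1 Proof of Lemma 1

The first formula follows from (1) with $g=r^2$. For the second, note that the quadratic $u\mapsto\sigma(x)u^2+c\,\omega(x)(1-u)^2$ is minimized at $u=r(x)$. Therefore
$$\sigma(x)\big[r(x')^2-r(x)^2\big]+c\,\omega(x)\big[(1-r(x'))^2-(1-r(x))^2\big]=(\sigma+c\,\omega)(x)\,(\Delta r)^2 .$$
If $\omega$ is a multiple of $\tau$, the second term on the left has mean zero by (1). This gives the second formula.

Finally, $t=\frac12\sigma(x)\,\Delta r\,(r(x')+3r(x))$, so $|t|\le2\sigma(x)|\Delta r|\le 2C$. In both cases $\mathbb Et^2\le4C\,\mathbb E[\sigma(x)(\Delta r)^2]\le8C|\mathbb Et|$. ∎

### A.2 Proof of Lemma 3

Let $P=T^j$, and suppose that any two rows of $P$ have total variation distance at most $1-a$. Let $s(x)$ be the variance of $g$ under $P(x,\cdot)$. Integrate the inequality
$$(Pg(x)-Pg(y))^2\le2(g-Pg(x))^2+2(g-Pg(y))^2$$
against the measure $P(x,\cdot)\wedge P(y,\cdot)$, whose mass is at least $a$. This gives $a(Pg(x)-Pg(y))^2\le2s(x)+2s(y)$. Averaging over independent $x,y\sim\mu$ gives $\operatorname{Var}_\mu(Pg)\le(2/a)\mu(s)$. Hence
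$$\operatorname{Var}_\mu(g)=\operatorname{Var}_\mu(Pg)+\mu(s)\le(1+2/a)\,\mathrm E\big(g(X_j)-g(X_0)\big)^2 .$$

Taking $j=1$ and $a=1-\gamma$ proves the last claim.

Under Assumption 1, take $j=ik$ with $i=\lceil H/k\rceil$, and $a=1/2$. By stationarity and the triangle inequality in $L^2$,
$$\mathrm E(g(X_{ik})-g(X_0))^2\le i^2\,\mathrm E(g(X_k)-g(X_0))^2 .$$
If $T$ is reversible, the factor $i^2$ improves to $i$. Indeed, the left side equals $2\langle g,(I-T^{ik})g\rangle_\mu$, the operator $T^k$ is a self-adjoint contraction, and $1-\lambda^i\le i(1-\lambda)$ on $[-1,1]$. ∎

### A.3 From Small Spread to Small Error

**Lemma 7.** *Let $h>0$ satisfy $\mu(h)=1$, let $b>0$, and put $u=(h-b)/(h+b)$. If*
$$\mu(hu^2)\le\zeta,\qquad b\operatorname{Var}_\mu(u)\le\zeta,\qquad\zeta\le1/200,$$
*then $\mu(|h-1|)\le62\sqrt\zeta$.*

*Proof.* Let $G=\{|u|\le1/2\}=\{b/3\le h\le3b\}$. The first hypothesis gives $\mu(h\mathbf 1_G)\ge1-4\zeta\ge1/2$, and so $b\ge1/6$. With $\bar u=\mu(u)$,
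$$\tfrac12\bar u^2\le\mu(h\mathbf 1_G)\,\bar u^2\le2\mu(hu^2)+2\mu\big(h\mathbf 1_G(u-\bar u)^2\big)\le2\zeta+6b\operatorname{Var}_\mu(u)\le8\zeta .$$
Thus $\mu(u^2)\le6\zeta+16\zeta=22\zeta$, and $\mu(G)\ge1-88\zeta\ge1/2$. Since $b\,\mu(G)/3\le\mu(h)=1$, we obtain $b\le6$. By Cauchy–Schwarz,
$$\mu(|h-b|)\le\sqrt{\mu(h+b)\,\mu((h+b)u^2)}\le\sqrt{7\cdot133\,\zeta}\le31\sqrt\zeta .$$
The claim follows because $|b-1|\le\mu(|h-b|)$. ∎

### A.4 Proof of Theorem 2

Let $\tau_\circ=z\tau\in\mathcal F$ and $\zeta=30000\,\kappa\beta$. By taking $K$ large, we may assume $\zeta\le1/200$. In particular $\beta<10^{-6}$.

**Step 1: concentration.** Suppose that $|Z|\le2C$ and $\mathbb EZ^2\le Cw$. By Bernstein's inequality, the average of $Z$ over either sample satisfies
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2\beta w}+3\beta \tag{6}$$
except with probability $\delta/(8M)$. We apply (6) to at most $8M$ variables and work on the event that all these bounds hold.

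On the first sample we use two variables for each $\omega$, specified in Step 2. Conditionally on that sample, all scales are fixed. On the second sample we use six variables for each $\sigma$: $\sigma(x)$, $\sigma(x)f(x)$, and the variables defining $t$ and $v$ for the pairs $(\tau_\circ,\sigma)$ and $(\sigma,\tau_\circ)$. For these pairs, Lemma 1 and the AM–GM inequality turn (6) into
$$|\hat t-\mathbb Et|\le\tfrac12|\mathbb Et|+11\beta,\qquad|\hat v-v|\le\tfrac12v+4\beta. \tag{7}$$

**Step 2: the medians.** Fix $\omega$, put $W=\tau_\circ/\omega$, and let $c$ be the scale of the pair $(\tau_\circ,\omega)$. Let $w_-=\inf\{w:\mu(W\le w)\ge1/4\}$.

The variable $Z=\tau_\circ(x)(\mathbf 1\{W(x)<w_-\}-\frac12)$ has $\mathbb EZ\le-1/8$ and $\mathbb EZ^2\le C$. By (6), its first-sample average is negative. The points with $W<w_-$ therefore carry less than half of the weight. Hence $c\ge w_-$, and $\mu(W\le c)\ge1/4$. Symmetrically, $\mu(W\ge c)\ge1/4$.

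For this pair $r=c/(W+c)$, so $\{r\ge1/2\}$ and $\{r\le1/2\}$ both have $\mu$-probability at least $1/4$. It follows that $(\mu(r)-\frac12)^2\le4\operatorname{Var}_\mu(r)$. Using (4),
$$v(\tau_\circ,\omega)=4z\,\mu\big((r-\tfrac12)^2\big)\le20z\operatorname{Var}_\mu(r)\le20\kappa\,\mathbb E[\tau_\circ(x)(\Delta r)^2]. \tag{8}$$

**Step 3: the survivors.** By Lemma 1 and (7), $\hat t(\tau_\circ,\sigma)\le11\beta$ and $\hat t(\sigma,\tau_\circ)\ge-11\beta$ for every $\sigma$. By (6), $\hat m_{\tau_\circ}\in[1/4,4]$. Thus $\tau_\circ\in\mathcal S$.

Now let $\sigma\in\mathcal S$. Then (6) gives $m_\sigma\in[1/5,5]$. Since $\sigma$ was not discarded, $\hat t(\tau_\circ,\sigma)\ge-11\beta$ and $\hat t(\sigma,\tau_\circ)\le11\beta$. By (7) and the signs in Lemma 1, $|\mathbb Et|\le44\beta$ for both pairs. Consequently,
$$\mathbb E[\tau_\circ(x)(\Delta r)^2]\le88\beta\quad\text{for the pair }(\tau_\circ,\sigma), \tag{9}$$
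$$\mathbb E[c\,\tau_\circ(x)(\Delta r)^2]\le44\beta\quad\text{for the pair }(\sigma,\tau_\circ). \tag{10}$$

**Step 4: the selected candidate.** By (8) and (9), $v(\tau_\circ,\omega)\le1760\kappa\beta$ for all $\omega\in\mathcal S$. The selection rule and (7) give
$$v(\hat\sigma,\tau_\circ)\le2\hat v(\hat\sigma,\tau_\circ)+8\beta\le2\max_{\omega\in\mathcal S}\hat v(\tau_\circ,\omega)+8\beta\le6000\,\kappa\beta .$$

Let $c$ and $r$ belong to the pair $(\hat\sigma,\tau_\circ)$. Put $m=m_{\hat\sigma}$, $h=\hat\sigma/(m\tau)$ and $b=cz/m$. Positivity of $\tau$ gives $\mu(h)=1$. The function $u$ of Lemma 7 equals $1-2r$. By the last display, (4) and (10),
$$\mu(hu^2)=\frac{v(\hat\sigma,\tau_\circ)}m\le\zeta,\qquad b\operatorname{Var}_\mu(u)\le\frac{4\kappa}m\,\mathbb E[c\,\tau_\circ(x)(\Delta r)^2]\le\zeta .$$
Lemma 7 now yields $\|\hat\sigma/m-\tau\|_{L^1(p)}\le62\sqrt\zeta$.

By (6), replacing $m$ with $\hat m_{\hat\sigma}$ adds at most $16\sqrt\beta$ to this error. Likewise $|\hat\mu(f)-\int\hat\tau f\,dp|\le16\sqrt\beta$. Both errors in the theorem are therefore at most $62\sqrt\zeta+32\sqrt\beta$, which is at most $\varepsilon$ for a large enough universal $K$. ∎

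### A.5 Proof of Corollary 4

Let $w=\tau/\tau_\circ$, and define a second probe by $dp'=w\,dp/p(w)$. Then $\tau_\circ=z\,d\mu/dp'$ with $z=1/p(w)$, and $z\in[1/2,2]$ because $\eta\le1/2$.

For $\delta'=\delta^2e^{-n\eta^2}$, the hypotheses give $K\kappa C\log(M/\delta')/\varepsilon^2\le n$. By Theorem 2, the algorithm fails with probability at most $\delta'$ when the probe is $p'$. Moreover,
$$\int\Big(\frac{dp}{dp'}\Big)^2dp'=p(w)\,p(1/w)\le\cosh^2\eta\le e^{\eta^2}.$$
By Cauchy–Schwarz, the same failure event has probability at most $(e^{n\eta^2}\delta')^{1/2}=\delta$ when the probe is $p$.

It remains to convert the ratio error from $p'$ to $p$. Fix $K$ large enough that the proof of Theorem 2 gives error $\varepsilon/10$ and that $\eta\le\varepsilon/10$. We have $dp/dp'\le e^{2\eta}$ and $|\log((d\mu/dp')/\tau)|\le2\eta$. Outside the failure event, therefore,
$$\|\hat\tau-\tau\|_{L^1(p)}\le e^{2\eta}\varepsilon/10+e^{2\eta}-1\le\varepsilon .\qquad∎$$

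## B Lower Bounds

### B.1 Hiding a Label

Let $Q$ be a finite chain whose states are pairs $(y,\ell)$, consisting of a *visible state* $y\in\mathcal Y$ and a *label* $\ell$. Suppose that $Q$ satisfies Assumption 1 and has stationary distribution $\pi(y)w_y(\ell)$, where each $w_y$ is a strictly positive distribution on the labels of $y$. We allow $\pi(y)=0$. Let $q$ be a strictly positive distribution on $\mathcal Y$.

A *visible segment* is the sequence $(y_0,\dots,y_k)$ obtained by running $Q$ from $y_0\sim q$ and $\ell_0\sim w_{y_0}$.

**Lemma 8.** *Let $\mathcal X=\mathcal Y\times[0,1)$ and $p=q\otimes\mathrm{Leb}$. For every $n$ and $\xi>0$ there is a random kernel $T$ on $\mathcal X$ such that:*

1. *every realization satisfies Assumption 1 and has ratio $\pi(y)/q(y)$;*
2. *averaged over $T$, the law of $n$ segments is within total variation $\xi$ of the law of $n$ independent visible segments with independent uniform second coordinates.*

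*Proof.* Divide $[0,1)$ into $N$ equal cells. For each $y$ and each cell, regard the cell as a circle and cut it into arcs of relative lengths $w_y(\ell)$. Rotate the arcs by a uniform angle, independently for each $y$ and each cell. Every point of $\mathcal X$ now has a label.

The kernel $T$ reads the current pair $(y,\ell)$, draws $(y',\ell')$ from $Q$, and moves to a uniform point among those with visible state $y'$ and label $\ell'$. Each row of $T^H$ is a row of $Q^H$ followed by one common channel, so Assumption 1 is inherited. The measure $\pi\otimes\mathrm{Leb}$ is stationary. This proves the first claim.

The data can be generated by first running $Q$, and then choosing, for each of the $n(k+1)$ observations, an independent uniform cell and a uniform point of the appropriate arc. The cells are distinct except with probability $n^2(k+1)^2/N$. When they are distinct, the rotations involved are independent. The positions within the cells are then independent and uniform, whatever the labels are. Taking $N$ large proves the second claim. ∎

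### B.2 Proof of Theorem 5

Set
$$d=\lfloor\log_2M\rfloor,\qquad J=\lfloor H/(2k)\rfloor\ge2,\qquad\alpha=1/(2H),\qquad\eta=72\varepsilon\le1/8 .$$
Then $kJ\in[H/3,H/2]$, and so $\alpha kJ\in[1/6,1/4]$.

**The chain.** The visible states are an idle state $0$ and the levels $1,\dots,J$ of $2d$ branches, indexed by $(i,\pm)$ with $1\le i\le d$. A hypothesis is a vector $s\in\{\pm1\}^d$. It assigns to branch $(i,\pm)$ the parameter $\theta=3/8\pm s_i\eta\in[1/4,1/2]$.

At each step, an idle chain starts an excursion with probability $\alpha$ and otherwise stays idle. An excursion chooses a uniform branch and then a peak $U$. The peak equals $J$ with probability $1-\theta$, and is otherwise uniform on $\{1,\dots,J-1\}$. The chain passes through the levels
$$1,2,\dots,U-1,\,U,\,U-1,\dots,1,$$
stays exactly $k$ time steps at each, and returns to $0$. The label records the peak and the time since the excursion began.

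An excursion lasts at most $(2J-1)k\le H$ steps. From any state, the chain therefore reaches $0$ by time $H$, and it then remains there until time $H$ with probability at least $1-H\alpha=1/2$. Thus Assumption 1 holds.

**The ratios.** In a branch with parameter $\theta$, let $A_j=\Pr(U\ge j)$. Then
$$A_j=1-\theta\,\frac{j-1}{J-1}\in[\tfrac12,1]\quad(1\le j\le J),\qquad A_{J+1}=0 .$$
On average, an excursion in this branch makes $A_j+A_{j+1}$ stays at level $j$, of which $A_{j+1}$ end with an upward move. Its mean duration is $k(2J-1-\theta J)$. The cycle formula for the stationary distribution gives
$$\pi(0)=\frac1Z,\qquad\pi(\text{branch},j)=\frac{\alpha k\,(A_j+A_{j+1})}{2dZ},\qquad Z=1+\alpha k\Big(2J-1-\frac{3J}8\Big)\in[1,\tfrac32].$$
The normalizer $Z$ does not depend on $s$, because the branches are paired.

Let $q(0)=1-1/C$, and let $q$ give mass $1/(2dJC)$ to every other visible state. The ratio $\tau_s=\pi/q$ lies in $[2/3,2]$ at the idle state and in $[C/18,C/2]$ elsewhere. The class $\mathcal F=\{\tau_s\}$ therefore has at most $M$ members, all with values in $[1/9,C]$. We apply Lemma 8 with $\xi=1/100$, taking $w_y$ to be the stationary law of the label given $y$.

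Let $g_i$ be the indicator of branch $(i,-)$ minus the indicator of branch $(i,+)$. The formula for the mean duration gives
$$\int\tau_s\,g_i\,dp=s_i\,\frac\Gamma d,\qquad\text{where}\quad\Gamma=\frac{\alpha kJ\eta}Z\ge\frac\eta9=8\varepsilon. \tag{11}$$

**The information in a segment.** A visible segment that starts at $0$ cannot get beyond level 1 in $k$ steps. Its law does not depend on $s$.

Consider a segment that starts at level $j$ of some branch. Its first move occurs at a time that is uniform on $\{1,\dots,k\}$. Independently of that time, the move is upward with probability
$$\rho_j(\theta)=\frac{A_{j+1}}{A_j+A_{j+1}} .$$
If the move leads to another level, the segment ends during the stay at that level. If it leads to $0$, the remainder cannot get beyond level 1, and its law does not depend on $s$. So only the direction of this one move depends on $s$.

We have $\rho_J=0$ under every hypothesis. For $j<J$ we have $\rho_j\in[1/3,1/2]$ and
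$$\rho_j(\theta)=\frac12-\frac1{2(J-1)}\cdot\frac\theta{2-a\theta},\qquad a=\frac{2j-1}{J-1}\in(0,2).$$
Since $2-a\theta\ge1$, it follows that $|\rho_j'|\le1/(J-1)\le2/J$.

Flipping $s_i$ changes $\theta$ by $2\eta$ in two branches, whose total probe mass is $1/(Cd)$. Recall that $\mathrm{KL}(\mathrm{Ber}(\rho)\,\|\,\mathrm{Ber}(\tilde\rho))\le(\rho-\tilde\rho)^2/(\tilde\rho(1-\tilde\rho))$. The divergence between the two laws of a visible segment is therefore at most
$$\frac1{Cd}\cdot\frac92\Big(\frac{4\eta}J\Big)^2=\frac{72\,\eta^2}{CdJ^2}.$$

**Assouad's argument.** Suppose that $n\le CdJ^2/(3600\eta^2)$. Since $J\ge H/(3k)$, this follows from the bound on $n$ in the theorem when $c_0$ is small enough.

By Pinsker's inequality and Lemma 8, the data laws under two hypotheses that differ in one bit are within total variation $0.1+2\xi=0.12$. If $s$ is uniform, every estimate of a bit $s_i$ is therefore wrong with probability at least $0.44$.

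Given $\hat\tau$, estimate $s_i$ by the sign of $\int\hat\tau g_i\,dp$, and let $D$ be the fraction of wrong bits. The $g_i$ have disjoint supports, so (11) gives $\|\hat\tau-\tau_s\|_{L^1(p)}\ge\Gamma D\ge8\varepsilon D$. Since $D\le1$ and its mean is at least $0.44$,
$$\Pr(D>1/8)\ge\frac{0.44-1/8}{7/8}=0.36 .$$
This probability is an average over $s$ and the random kernel. Some fixed chain therefore attains at least this value.

For $M=2$, let $B$ be the branch $(1,-)$. The values of $\mu(B)$ under the two hypotheses differ by $\Gamma\ge8\varepsilon$. An estimate with error at most $\varepsilon$ would identify $s_1$, so every estimator fails with probability at least $0.44$ on some chain. ∎

### B.3 Proof of Theorem 6

**(a)** Let $\mathcal Y=\{0,1\}$ and let $q$ be uniform. Under hypothesis $s\in\{0,1\}$, the visible state $s$ has a single label and is absorbing. The visible state $1-s$ has labels $0,\dots,k$. Label $\ell<k$ moves to label $\ell+1$, and label $k$ moves to the absorbing state. Give label $0$ the weight $1-\xi/n$, and share the remaining weight equally among the other labels.

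The chain is absorbed within $k+1\le H$ steps. So Assumption 1 holds, and Lemma 8 produces kernels with ratio $2\cdot\mathbf 1_{B_s}$.

A visible segment is constant unless it starts from a nonzero label of $1-s$. With probability at least $1-\xi$, none of the $n$ segments does so. Under either hypothesis, the data law is therefore within $2\xi$ of one common law.

The two ratios are at $L^1(p)$ distance 2, and the two values of $\mu(B_1)$ differ by 1. Every estimator thus makes the stated error with probability at least $1/2-2\xi$ on some chain. Take $\xi=1/100$.

**(b)** Replace each kernel in (a) by $T_\lambda=(1-\lambda)T+\lambda p$. Any two rows of $T_\lambda^H$ differ by $(1-\lambda)^H$ times the corresponding difference for $T^H$, so Assumption 1 still holds. The stationary distribution is
$$\lambda\sum_{j\ge0}(1-\lambda)^j\,pT^j ,$$
and its ratio is at least $\lambda>0$.

The density of $pT^j$ with respect to $p$ equals $2\cdot\mathbf 1_{B_s}$ for $j>k$. For $j\le k$ it is bounded by a constant that depends on neither $\lambda$ nor the rotations. The ratio therefore converges uniformly to $2\cdot\mathbf 1_{B_s}$ as $\lambda\to0$. The data law changes by at most $nk\lambda$ in total variation. Taking $\lambda$ small proves the claim.

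**(c)** For each pair of candidates let $g=\mathbf 1\{\sigma>\omega\}$. Using one sample of size $\lfloor n/2\rfloor$, return the candidate $\sigma$ that minimizes
$$|\hat m_\sigma-1|+\max_{\omega\in\mathcal F}\big|\hat{\mathbb E}[\sigma(x)(g(x)-g(x'))]\big| .$$
Apply (6) to all the means and to all pairs that contain $\tau$. The sample size makes $\beta$ a sufficiently small multiple of $\varepsilon^2$. By (1), the score of $\tau$ is $O(\sqrt\beta)$. The minimizer $\sigma$ therefore has $|m_\sigma-1|=O(\sqrt\beta)$ and, with $g=\mathbf 1\{\sigma>\tau\}$,
$$\int(\sigma-\tau)(g-T^kg)\,dp=O(\sqrt\beta).$$

Now $\int(\sigma-\tau)g\,dp=\frac12\|\sigma-\tau\|_{L^1(p)}+\frac12(m_\sigma-1)$. Since $k\ge H$, the function $T^kg$ stays within $1/4$ of a constant in $[0,1]$. The displayed integral is thus at least
$$\tfrac14\|\sigma-\tau\|_{L^1(p)}-\tfrac32|m_\sigma-1| .$$
Hence $\|\sigma-\tau\|_{L^1(p)}=O(\sqrt\beta)$, which is at most $\varepsilon$. ∎
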